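# PRESCRIBED DELAYS CAN GIVE ASYNCHRONOUS OPTIMIZED SCHWARZ METHODS NEARLY OPTIMAL COMPLEXITY FOR POISSON'S EQUATION IN A SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best possible behavior of the asynchronous optimized Schwarz method is studied for Poisson's equation in a square divided into $p\times p$ overlapping subdomains with cross points. The analysis is at the continuous level, with no coarse space and with fixed overlap and Robin parameter. It is assumed that the parameter lies outside a countable set and that the reflection coefficient of largest modulus is negative. The latter holds for every overlap if the normalized parameter is at most $\pi/2$. For large $p$, a schedule of updates and delays is constructed that brings the maximum error below $\varepsilon$ times the $C^1$-norm of the initial error with $O(\log^4(p/\varepsilon))$ updates per subdomain. In contrast, the synchronous method needs $\Omega(p)$ updates per subdomain for every parameter, and the classical Schwarz method needs $\Omega(p^2)$ on average under every schedule. The schedule is independent of the data and belongs to the standard asynchronous model, but it reads old iterates out of order and is not proposed as a practical solver.

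**Key words.** asynchronous iterations, optimized Schwarz methods, cross points, complexity, lower bounds

**AMS subject classifications.** 65F10, 65N55, 65Y20

## 1. Introduction

Our goal is to determine how much an optimized Schwarz method can gain from being run asynchronously. In a synchronous iteration, all subdomains are updated together from the data of the preceding step. In an asynchronous iteration, they are updated in any order, and the data may be delayed [4, 7]. The usual view is that delays cost additional updates, and that this cost is recovered by avoiding idle time; see, e.g., [14].

Classical Schwarz methods exchange Dirichlet data, while the simplest optimized Schwarz methods exchange Robin data with a parameter $\alpha$ [8]. Without a coarse space, both are scalable on chains of subdomains of fixed size [3], but they slow down on two-dimensional arrays. The known remedies change the method. One adds a coarse space [5, 11], or one sweeps through the subdomains with exact or nearly exact transparent conditions [9].

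In [6, 17], asynchronous optimized Schwarz methods are shown to converge for one-way decompositions. In [10], Garay, Magoulès, and Szyld treat rectangular arrays with cross points. They describe the iteration by an infinite matrix acting on generalized Fourier coefficients, and observe that this matrix couples different frequencies. They prove asynchronous convergence under a spectral hypothesis, which they check numerically for $2\times2$ subdomains. Their optimal synchronous convergence factor deteriorates as the array grows. In their experiments, the asynchronous method takes less time than the synchronous one but performs more updates.

We show that the same method, in the same model of asynchronous computation, can need exponentially fewer updates. Fix the overlap, and fix $\alpha$ outside a countable set so that the sign condition (2.4) holds. On $p\times p$ subdomains with $p$ large, a suitable schedule achieves a fixed error reduction with $O(\log^4p)$ updates per subdomain (Theorem 2.1). Since each subdomain must be updated at least once, this is optimal up to the logarithmic factor. Neither the Robin condition nor the freedom of scheduling suffices alone. The synchronous method needs $\Omega(p)$ updates per subdomain for every $\alpha$, and the classical method needs $\Omega(p^2)$ on average for every schedule (Theorem 2.2).

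It is known that asynchrony can help. For instance, asynchronous Jacobi iterations may converge when the synchronous ones do not [19]. We know of no earlier result in which delays alone do the work of a coarse space.

The construction rests on the frequency coupling found in [10]. We show that a suitable pattern of delays amplifies the error. With this amplifier, local solves can add numbers and multiply them by prescribed constants, and the coupling lets them read and modify the interface data. The schedule then executes a fast solver for a coarse problem. The use of delays to prevent cancellation goes back to the divergence proof of Chazan and Miranker [4]. The invariant norm in Appendix B follows the theory of generalized joint spectral radii [18]. The fast solver is the standard one of multipole and hierarchical matrix methods [1, 12, 13].

The result concerns the limits of the asynchronous model. The schedule is designed in advance and rereads old iterates. Its intermediate errors may be as large as a power of $p/\varepsilon$, and we do not estimate the constants.

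The theorems are stated in Section 2. The construction occupies Sections 3–6, and the lower bounds are proved in Section 7. The proofs of several lemmas are given in the appendices.

## 2. Formulation of the problem

We scale the subdomains to have side one, so that $\alpha$ is the normalized parameter of [10]. Let $\delta\in(0,1)$ be the width of the overlap ($2\bar\gamma$ in [10]), let $h=1-\delta$, and set

$$I_s=\big((s-1)h,(s-1)h+1\big),\qquad \Omega_i=I_s\times I_r,\qquad i=(s,r)\in\{1,\dots,p\}^2 .$$

These squares cover $\Omega=(0,\ell)^2$, where $\ell=(p-1)h+1$. We consider $-\Delta u=f$ in $\Omega$ with Dirichlet boundary conditions.

Two subdomains are *neighbors* if their indices agree in one coordinate and differ by one in the other. An *edge* $e=(j,i)$ is an ordered pair of neighbors, directed from $j$ to $i$, and $\bar e=(i,j)$. Let $\Sigma_e$ be the side of $\Omega_i$ that faces $j$, and let $B_e=\partial_\nu+\alpha$ on $\Sigma_e$, with $\nu$ the outer normal of $\Omega_i$.

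A *schedule* specifies, for each time stamp $n$, a set $\sigma(n)$ of subdomains and indices $0\le\tau^i_j(n)<n$. The errors of the iterates start from $\eta_0^i=\eta_0|_{\Omega_i}$. If $i\notin\sigma(n)$, then $\eta_n^i=\eta_{n-1}^i$. If $i\in\sigma(n)$, then $\Omega_i$ is *updated*:

$$
\begin{cases}
\Delta\eta_n^i=0&\text{in }\Omega_i,\\
\eta_n^i=0&\text{on }\partial\Omega_i\cap\partial\Omega,\\
B_e\eta_n^i=B_e\eta^j_{\tau^i_j(n)}&\text{on }\Sigma_e,\text{ for each }e=(j,i).
\end{cases}\tag{2.1}
$$

This is the error equation of the method [10, (5.5)–(5.6)]. An infinite schedule must also update every subdomain infinitely often and satisfy $\tau^i_j(n)\to\infty$. In the classical method, denoted by $\alpha=\infty$, $B_e$ is the Dirichlet trace and $\eta^i_n$ is the bounded solution of (2.1).

A finite schedule *achieves the reduction $\varepsilon$* if its final iterates satisfy

$$\max_i\|\eta^i\|_{L^\infty(\Omega_i)}\le\varepsilon\max\{\|\eta_0\|_\infty,\|\nabla\eta_0\|_\infty\}\qquad\text{for all }\eta_0\in C^1(\overline\Omega).$$

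To state our hypothesis, let $z_k>0$ solve

$$z+2\arctan(z/\alpha)=k\pi,\qquad k=1,2,\dots,\tag{2.2}$$

and define the reflection coefficient

$$\rho(z)=\frac{(\alpha^2-z^2)\sinh(zh)}{(\alpha^2+z^2)\sinh z+2\alpha z\cosh z}.\tag{2.3}$$

We assume that

$$\sup_k\big(-\rho(z_k)\big)>\sup_k\rho(z_k).\tag{2.4}$$

If $0<\alpha\le\pi/2$, then $z_1\ge\alpha$, so (2.4) holds for every overlap. For any fixed $\alpha>0$, it holds for all small overlaps. Indeed, its left-hand side tends to one as $\delta\to0$, while $\rho(z_k)\le|\alpha^2-z_1^2|/(\alpha^2+z_1^2)<1$.

**THEOREM 2.1.** *For each $\delta\in(0,1)$ there is a countable set $\mathcal E_\delta$ with the following property. Let $\alpha\in(0,\infty)\setminus\mathcal E_\delta$ satisfy (2.4). Then there are $C$ and $p_0$, depending only on $\alpha$ and $\delta$, such that for all $p\ge p_0$ and $0<\varepsilon\le1/2$ some schedule*

1. *achieves the reduction $\varepsilon$,*
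2. *updates each subdomain at most $C\log^4(p/\varepsilon)$ times, and*
3. *has at most $Cp\log^7(p/\varepsilon)$ time stamps.*

*Its periodic repetition is a convergent asynchronous iteration with bounded delays, which achieves the reduction $\varepsilon^k$ after $k$ periods.*

**THEOREM 2.2.** *For each $\delta\in(0,1)$ there is $c>0$ such that the following holds for all large $p$ and every schedule that achieves the reduction $1/2$.*

1. *For any $\alpha\in(0,\infty]$, possibly depending on $p$, the schedule has at least $cp$ time stamps. In particular, the synchronous method updates each subdomain at least $cp$ times.*
2. *If $\alpha=\infty$, the schedule contains at least $cp^4$ updates in total.*

Thus, for fixed $\varepsilon$, the schedule of Theorem 2.1 is optimal up to logarithmic factors both in the number of updates and in the number of time stamps. Its gain over the synchronous lower bound is in the number of updates.

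Below, $c$ and $C$ denote positive constants independent of $p$, of $\varepsilon$, and of the precision parameter $\Gamma$ introduced in Section 4. Distances between subdomains are measured in the maximum norm of their indices, and an edge is located at the subdomain where it ends.

## 3. Recasting the iteration in terms of paths

A *message* on $e=(j,i)$ is a function $B_e\eta^j_n\in X_e:=L^2(\Sigma_e)$. Once produced, a message can be read by any later update of $\Omega_i$. The initial messages are $g_e^0=B_e\eta_0$. For a vector $g=(g_e)$ we write $\|g\|=\max_e\|g_e\|$.

An update that reads messages $g_e$ on the incoming edges produces a message $\sum_eS_{e'e}g_e$ on each outgoing edge $e'$. The blocks $S_{e'e}$ form the synchronous iteration operator $S$. We call the step from $e$ to $e'$ a *reversal* if $e'=\bar e$, *straight* if the two edges have the same direction, and a *turn* otherwise. For a path $w=(e_0,\dots,e_n)$ of consecutive edges, put

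$$S_w=S_{e_ne_{n-1}}\cdots S_{e_1e_0}.$$

The path $(e,\bar e,e)$ is a *round trip*, and its operator is denoted by $Q_e$.

As in [10], the blocks are found by separation of variables. Choose coordinates in which $\Omega_i=(0,1)^2$ and $\Sigma_e=\{x=0\}$. The *modes* of $e$ are the orthonormal solutions of $-\phi_k''=z_k^2\phi_k$ with the homogeneous conditions of the sides $y=0,1$. If both are Robin sides, then $z_k$ is given by (2.2). If one is a Dirichlet side, the factor 2 in (2.2) is omitted.

The local solution with datum $\phi_k$ is $\psi_k(x)\phi_k(y)$. Here $\psi_k''=z_k^2\psi_k$, $-\psi_k'(0)+\alpha\psi_k(0)=1$, and $\psi_k$ satisfies the homogeneous condition at $x=1$. Hence a reversal multiplies $\phi_k$ by $\rho(z_k)$ if $x=1$ is a Robin side and by $\rho_D(z_k)$ otherwise, and a straight step multiplies it by $\theta(z_k)$, where

$$\rho_D(z)=\frac{\alpha\sinh(zh)-z\cosh(zh)}{\alpha\sinh z+z\cosh z},\qquad
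\theta(z)=\frac{(\alpha^2+z^2)\sinh(z\delta)+2\alpha z\cosh(z\delta)}{(\alpha^2+z^2)\sinh z+2\alpha z\cosh z}.$$

A turn toward the lower neighbor maps $\phi_k$ to $c_k\psi_k$, with $c_k=\phi_k'(\delta)+\alpha\phi_k(\delta)$. If $\tilde\phi_m$ and $\tilde z_m$ are the modes and frequencies of $e'$, two integrations by parts give

$$\langle\tilde\phi_m,S_{e'e}\phi_k\rangle=\frac{c_k\,\tilde\phi_m(0)}{z_k^2+\tilde z_m^2}.\tag{3.1}$$

A turn toward the upper neighbor is the mirror image of this case. The next two lemmas are proved in Appendix A.

**LEMMA 3.1.**

1. *Let $v$ be the weak solution of Laplace's equation in a fixed axis-parallel rectangle, with $L^2$ Robin data on some sides and zero Dirichlet data on the others. Then $\|v\|_\infty$, $\|v\|_{H^1}$, and the $L^2$-norms of $\nabla v$ on axis-parallel segments in the closed rectangle are at most $C$ times the norm of the data. In particular, the blocks of $S$ are bounded.*
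2. *Let $\chi$ be multiplication by the indicator function of the points within $\frac12\min\{\delta,h\}$ of the ends of a side. Then $(1-\chi)S_{e'e}$ and $S_{e'e}\chi$ are compact. Hence $S_w$ is compact if $w$ has at least two steps.*
3. *For $z>0$ we have $|\rho|+\theta<1$ and $|\rho_D|<1$, and $\theta$ is positive and strictly decreasing. All three functions tend to zero as $z\to\infty$.*

**LEMMA 3.2.** *There is a countable set $\mathcal E_\delta$, independent of $p$, such that the following holds for $\alpha\notin\mathcal E_\delta$.*

1. *The eigenvalues of each $Q_e$ are nonzero and have distinct moduli, and all entries (3.1) are nonzero.*
2. *If the step from $e$ to $e'$ is a turn, then for all $k$ and $j_0$ the vectors $Q_{e'}^jS_{e'e}\phi_k$, $j\ge j_0$, span a dense subspace of $X_{e'}$.*
3. *Fix a path from $e$ to $e'$ that contains a turn, and let $w$ range over the paths obtained from it by inserting round trips. For nonzero $x\in X_e$ and $y\in X_{e'}$, the vectors $S_wx$ span a dense subspace of $X_{e'}$, and the vectors $S_w^*y$ span a dense subspace of $X_e$.*

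Until the end of Section 6, we assume that $\alpha\notin\mathcal E_\delta$ and that (2.4) holds. We denote by $\phi^e$ the mode of $e$ whose eigenvalue for $Q_e$ has the largest modulus.

## 4. Arithmetic with delays

A *circuit* is a finite sequence of updates. Each of them reads designated input messages, or messages produced earlier in the circuit. Wherever no message is specified, the initial message $g_e^0$ is read. A circuit with input $x$ therefore has an output $Ax+\xi$. We say that it *realizes* $A$, and we call $\xi$, which depends linearly on $g^0$, its *noise*. Its *depth* is the length of its longest chain of dependent updates.

Circuits can be composed. Moreover, if $\mathcal W$ is a set of paths of equal length from $e$ to $e'$, then some circuit realizes $\sum_{w\in\mathcal W}S_w$. To see this, group the paths by their penultimate edge, realize each group up to that edge by induction, and let one last update read the results.

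Away from $\partial\Omega$, we may work on the infinite array of subdomains. Its rotations and translations act simply transitively on the edges, and we use them to identify all $X_e$ with $L^2(0,1)$. Then $Q=Q_e$ and $\phi=\phi^e$ do not depend on $e$. Let $\rho_*$ be the coefficient (2.3) of $\phi$, which is negative by (2.4), and let $\Phi$ be the orthogonal projection onto $\phi$. For some $\beta<1$,

$$\|\rho_*^{-2n}Q^n-\Phi\|\le\beta^n.\tag{4.1}$$

The *gain* of a path is $\mu_w=\langle\phi,S_w\phi\rangle$. By (4.1), round trips isolate the mode $\phi$, but they also attenuate it. The following lemma, proved in Appendix B, makes up for this loss.

**LEMMA 4.1.** *On the infinite array, the following holds.*

1. *Any two edges are joined by a path of positive gain and by a path of negative gain.*
2. *There is a finite set of paths of equal length from an edge to itself whose operators have a sum $\mathcal A$ satisfying $\|\lambda^{-m}\mathcal A^m-\mathcal A_\infty\|\le C\beta^m$. Here $\lambda>1$, $\beta<1$, and $\kappa:=\langle\phi,\mathcal A_\infty\phi\rangle>0$.*

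We take the same $\beta$ here and in (4.1).

**LEMMA 4.2.** *There are positive integers $r_0$ and $C_0$ with the following property. Let $e$ be at distance at least $r_0$ from the boundary, and let $e_1,e_2$ be within distance one of $e$. Let $\Gamma\ge2$ and $|c_1|,|c_2|\le\Gamma$. Then a circuit with $O(\log^2\Gamma)$ updates and depth $O(\log\Gamma)$, located within distance $r_0$ of $e$, maps messages $x_1,x_2$ on $e_1,e_2$ to a message $A_1x_1+A_2x_2+\xi$ on $e$, where*

$$\|A_1-c_1\Phi\|\le\Gamma^{-1},\qquad\|A_2-c_2\Phi\|\le\Gamma^{-1},\qquad\|\xi\|\le\Gamma^{C_0}\|g^0\|.$$

*Proof.* We first build a rough multiplier between two nearby edges. Let $K\ge2$, and let $t$ be a target value with $K^{-1}\le|t|\le K$. Of two fixed paths given by Lemma 4.1, let $w$ be the one whose gain has the sign of $t$. Then

$$Q^n\mathcal A^mQ^nS_wQ^n=\mu\big(\Phi+O(\beta^{\min\{n,m\}})\big),\qquad\mu=\rho_*^{6n}\lambda^m\kappa\mu_w .$$

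Take $n=\lceil C\log K\rceil$, and let $m$ be the largest integer with $|\mu|\le|t|$. If $C$ is large, then $m$ is comparable to $n$. Thus $O(\log K)$ updates realize an operator within $K^{-1}$ of $\mu\Phi$, where $\mu/t\in(1/\lambda,1]$.

Next let $e'$ precede $e$ by a turn, and put $t_0=\langle\phi,S_{ee'}\phi\rangle\ne0$. Perform successive round trips on $e$, numbered backward so that the last has number $0$. If trip $j$ reads a message $y_j$ on $e'$, the result is $\sum_jQ^jS_{ee'}y_j$ plus noise. Pass this result through a rough multiplier with target $1$ and actual value $\mu'$.

If $y_j$ is obtained from $x_1$ by a rough multiplier with value $\mu^{(j)}$, it contributes approximately $\mu'\rho_*^{2j}t_0\mu^{(j)}\Phi$ to $A_1$. For $j=0,1,\dots$, choose the target so that this coefficient is between $1/\lambda$ and $1$ times the part of $c_1$ still missing. Stop as soon as the missing part has modulus at most $1/(2\Gamma)$, which takes $O(\log\Gamma)$ terms. Treat $c_2$ in the same way, using the next values of $j$.

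All targets have modulus in $[\Gamma^{-C},\Gamma^C]$, with $C$ independent of $K$. The errors of the rough multipliers therefore change $A_1$ and $A_2$ by at most $\Gamma^C/K$. This is below $1/(2\Gamma)$ if $K$ is a large fixed power of $\Gamma$.

The circuit has the stated size and depth, and it uses only a fixed neighborhood of $e$. Each update enlarges norms by at most a constant factor, so the bound on the depth gives the bound on $\xi$. $\square$

The *register* of a subdomain is the edge entering from the left the nearest subdomain at distance at least $r_0$ from the boundary. Neighbors have registers within distance one of each other, and each register serves a bounded number of subdomains. The register of an edge is that of the subdomain where it ends.

By linearity, we assume from now on that $\|g^0\|\le1$. To make the noise negligible, we represent numbers at a large scale $\Lambda=\Gamma^{m_0}$, where $m_0>C_0^2$ is a fixed integer. A message $x$ on a register *stores $a\in\mathbb R$ with error $t$* if $\|x/\Lambda-a\phi\|\le t$. If $a_1,a_2$ are stored with errors $t_1,t_2\le1$, then Lemma 4.2 stores $c_1a_1+c_2a_2$ with error

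$$|c_1|t_1+|c_2|t_2+\Gamma^{-1}(3+|a_1|+|a_2|).\tag{4.2}$$

We also need to pass between stored numbers and ordinary messages. Let $\mathcal R$ be the part of $S$ formed by the reversal blocks. Then $\|\mathcal R\|<1$ by Lemma 3.1, and we set

$$F=(I-\mathcal R)^{-1}(S-\mathcal R).$$

A round trip on $e$ whose other inputs are read from a vector of messages $g$ acts by

$$x\mapsto(Fg)_e+Q_e\big(x-(Fg)_e\big).\tag{4.3}$$

**LEMMA 4.3.** *If $m_0$ is sufficiently large, then for all large $\Gamma$ each of the following operations can be done near $e$ with $O(\log^2\Gamma)$ updates and depth $O(\log\Gamma)$.*

1. *(Reading.) Fix a path $w$ from $e$ to a register. Given messages $x,x'$ on $e$, store $\langle\phi,S_w(x-x')\rangle$ with error $C\Gamma^{-1}(1+\|x\|+\|x'\|)$. The constants may depend on $w$, but $m_0$ does not.*
2. *(Writing.) Given a vector of messages $g$ and a number $a$ stored on the register of $e$ with error $t\le1$, produce a message on $e$ within $Ct+C\Gamma^{-1}(1+|a|+\|g\|)$ of $(Fg)_e+a\phi^e$.*

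*Proof.* For part 1, send $x$ along $w$ and apply Lemma 4.2 $m_0$ times with $c_1=\Gamma$ and no second input. The output is $Ax+\xi$, where

$$A=\Lambda\big(\Phi+O(\Gamma^{-1})\big)S_w,\qquad\|\xi\|\le C\Lambda\Gamma^{C_0-1}.$$

The same circuit applied to $x'$ gives $Ax'+\xi$, with the same noise. Subtract the two outputs by Lemma 4.2, with $\Gamma^{C_0}$ in place of $\Gamma$. The result differs from $\Phi A(x-x')$ by at most $C\Lambda\Gamma^{-1}(1+\|x\|+\|x'\|)+\Gamma^{C_0^2}$, which proves the claim.

For part 2, use Lemma 3.2 to fix a path $w$ from the register to $e$ with $t_0=\langle\phi^e,S_w\phi\rangle\ne0$. Let $Q_e\phi^e=q\phi^e$, and choose $n$ with $|q|<\Lambda|q|^n\le1$. There are finitely many different operators $Q_e$. Hence, if $m_0$ is large, $q^{-n}Q_e^n$ is within $\Gamma^{-1}$ of the projection onto $\phi^e$ for every $e$.

Multiply the stored number by the bounded constant $1/(\Lambda q^nt_0)$, send the resulting message along $w$, and apply (4.3) $n$ times. The output is

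$$(Fg)_e+at_0^{-1}q^{-n}Q_e^nS_w\phi$$

up to the stated error, because $\|Q_e^n\|\le1/\Lambda$. The second term equals $a\phi^e+O(|a|/\Gamma)$. $\square$

## 5. A coarse problem and its structure

For each edge $e$, fix an edge $e^\flat$ that precedes it by a turn. Given integers $j_0\le j_1$, define

$$(Va)_e=\sum_{j=j_0}^{j_1}a_{e,j}\,Q_e^jS_{ee^\flat}\phi^{e^\flat},\qquad
(\Theta g)_e=\sum_{j=j_0}^{j_1}Q_e^jS_{ee^\flat}g_{e^\flat},\qquad
\tilde F=F+\Theta(F-I).$$

Arrays $a=(a_{e,j})$ carry the maximum norm. We have

$$I-\tilde F=(I+\Theta)(I-\mathcal R)^{-1}(I-S).\tag{5.1}$$

Suppose that $g$ is a vector of messages and that each $a_{e,j}$ is stored near $e$ with error $t\le1$. On each edge $e$, perform $\lceil C\log\Gamma\rceil$ round trips starting from $g_e$, with inputs from $g$ and numbered backward as before. In the trips $j_0\le j\le j_1$, replace the input $g_{e^\flat}$ by the message $(Fg)_{e^\flat}+a_{e,j}\phi^{e^\flat}$ supplied by Lemma 4.3. By (4.3), this carries out the step

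$$g\mapsto\tilde Fg+Va\tag{5.2}$$

with error $Ct+C\Gamma^{-1}(1+\|a\|+\|g\|)$ and with $O(\log^2\Gamma)$ updates per subdomain.

**LEMMA 5.1.** *There are $j_0,j_1$, independent of $p$, and a linear map $W$ such that $\|\Theta\|\le1/2$ and*

$$E:=\tilde F-VW\quad\text{satisfies}\quad\|E\|\le C,\qquad\|E^2\|\le1/2 .$$

*Each $(Wg)_{e,j}$ is a linear combination of numbers $\langle\phi,S_wg_{e'}\rangle$, where $w$ leads from an edge $e'$ to the register of $e$. The number of terms, their coefficients, and the lengths of the paths are bounded independently of $p$.*

*Proof.* Let $N=\chi S(1-\chi)$, so that $N^2=0$. The blocks of $S-N$ are compact by Lemma 3.1, and so are those of $F-S=\mathcal R(F-I)$. Hence $F-N$ has compact blocks, and they connect only edges at bounded distance.

Let $\epsilon_0>0$. Since $\sup_e\|Q_e\|<1$, we can choose $j_0$ so that $\|\Theta\|\le1/2$ and $\|\Theta(F-I)\|\le\epsilon_0$ for every $j_1$.

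By Lemma 3.2, the vectors $Q_e^jS_{ee^\flat}\phi^{e^\flat}$, $j\ge j_0$, span a dense subspace of $X_e$. The vectors $S_w^*\phi$, with $w$ leading from $e'$ to the register of $e$, span a dense subspace of $X_{e'}$. The $(e,e')$ block of $F-N$ can therefore be approximated in norm by finite combinations of rank-one operators formed from these vectors.

Up to translation, only finitely many configurations of $e$, $e'$, the register, and the nearby boundary occur as $p$ varies. We thus obtain $j_1$ and $W$ with the stated uniform bounds and with $\|F-N-VW\|\le\epsilon_0$. Then $\|E-N\|\le2\epsilon_0$, so $\|E^2\|\le4\epsilon_0\|N\|+4\epsilon_0^2\le1/2$ for small $\epsilon_0$. $\square$

The solution operator of our coarse problem is the finite matrix

$$Z=I+W(I-\tilde F)^{-1}V.$$

It has a bounded number of rows and columns per subdomain. The following lemma is proved in Appendix C.

**LEMMA 5.2.** *The operator $I-\tilde F$ is invertible, and the entries of $Z$ have modulus at most $p^C$. There is $C_1$ with the following property. Let $\Gamma\ge p$ and $n\ge C_1\log\Gamma$, and let $\mathcal I,\mathcal I'$ be rectangles of subdomain indices with sides at most $n$ and distance at least $4n$. Then the block $Z_{\mathcal I\mathcal I'}$ is within $\Gamma^{-1}$, entrywise, of a matrix of rank $O(\log\Gamma)$.*

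## 6. Convergence proof of the scheduled method

*Proof of Theorem 2.1.* Let $\Gamma=(p/\varepsilon)^{C_2}$, with $C_2$ a large constant. We would like to iterate $g\mapsto\tilde Fg-VWg=Eg$. However, Lemma 4.3 reads only differences of messages, so it gives $W(g-g^0)$ rather than $Wg$. The first two phases below determine the missing array $Wg^0$.

*Phase 1.* Using Lemma 4.3 and (5.2), iterate

$$g^{n+1}=\tilde Fg^n-VW(g^n-g^0)=Eg^n+VWg^0 .$$

Each step is executed with error $C\Gamma^{-1}(1+\|g^n\|)$. Since $\sum_n\|E^n\|\le C$, the computed vectors stay bounded when $\Gamma$ is large. After $O(\log\Gamma)$ steps, they are within $C/\Gamma$ of the fixed point $\tilde g$. One more reading stores $b=W(\tilde g-g^0)$ with error $C/\Gamma$.

The fixed point equation is $(I-\tilde F)\tilde g=-Vb$. Therefore

$$Zb=b-W\tilde g=-Wg^0.\tag{6.1}$$

*Phase 2.* We compute $Zb$ by the operations (4.2). Let $n_0$ be the least power of two with $n_0\ge C_1\log\Gamma$. Partition the indices into nested dyadic squares of sides $n_0,2n_0,\dots$, intersected with the array, until one square covers the array. Call two squares of side $n$ *far* if their distance is at least $4n$. Then $Z$ is partitioned into blocks of two kinds:

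- Pairs of far squares whose parents are not far. We replace these blocks by the approximations of rank $O(\log\Gamma)$ from Lemma 5.2.
- Pairs of squares of side $n_0$ that are not far. These blocks have order, and hence rank, $O(\log^2\Gamma)$.

By the singular value decomposition, each block is a sum of that many rank-one matrices, whose factors have entries of modulus at most $p^C$.

To apply one such matrix, accumulate the inner product along a spanning tree of the column square. Carry it along a shortest path to the row square, distribute it along a spanning tree there, and add the appropriate multiples to running totals. This takes $O(1)$ operations at each subdomain involved, and all these subdomains lie within distance $O(n)$ of the row square. Each subdomain is thus involved in $O(1)$ blocks on each of $O(\log p)$ levels, and it performs $O(\log^2\Gamma)$ operations in all.

There are at most $p^C$ operations, and all exact intermediate values have modulus at most $p^C$. An error made in one operation reaches any later value multiplied by at most $p^C$, because all coefficients other than the entries of the two factors equal one. By (4.2) and (6.1), the array $y=-Wg^0$ is stored with error $p^C/\Gamma$.

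*Phase 3.* Starting again from $g^0$, iterate

$$g^{n+1}=\tilde Fg^n+V\big(y-W(g^n-g^0)\big)=Eg^n .$$

As in Phase 1, after $O(\log\Gamma)$ steps the computed vector satisfies $\|g^n\|\le p^C/\Gamma$. Finally, update every subdomain once with inputs from $g^n$.

We now remove the normalization of $g^0$. By Lemma 3.1, for large $C_2$ the final errors are at most $\varepsilon\|g^0\|/(1+\alpha)$ in the maximum norm, and their messages have norm at most $\varepsilon\|g^0\|$. Since $\|g^0\|\le(1+\alpha)\max\{\|\eta_0\|_\infty,\|\nabla\eta_0\|_\infty\}$, part 1 follows. The construction does not depend on $g^0$, so it can be repeated with the final iterates as initial ones. Within each period, all updated errors are bounded by a fixed multiple of the norm of the messages at its start. This gives the assertion on periodic repetition.

Phases 1 and 3 take $O(\log^3\Gamma)$ updates per subdomain, and Phase 2 takes $O(\log^4\Gamma)$. This proves part 2.

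The whole circuit has depth $O((p+\log^2\Gamma)\log\Gamma)$. By part 2, the updates at any one depth can be executed in $O(\log^4\Gamma)$ time stamps. This proves part 3. $\square$

## 7. Lower bounds

The first bound is the familiar consequence of the finite speed of propagation. The second combines a monotonicity argument of the kind used in [2] with the projection interpretation of the Schwarz method [16].

*Proof of Theorem 2.2.* Fix a smooth concave function $a$ on $[0,1]$ that vanishes at the ends and equals one on $[1/4,3/4]$. Let $\eta_0(x,y)=a(x/\ell)a(y/\ell)$. This function is superharmonic, and $\|\nabla\eta_0\|_{L^2(\Omega)}\le C$. For large $p$ we have $\|\nabla\eta_0\|_\infty\le\|\eta_0\|_\infty=1$.

An update of an interior subdomain reproduces the constant one if it reads only that constant. By induction, all iterates of the central subdomain equal one during the first $cp$ time stamps. This proves part 1.

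Now let $\alpha=\infty$. Number the updates $1,\dots,m$ in chronological order, breaking ties arbitrarily. Set $U_0=\eta_0$, and obtain $U_k$ from $U_{k-1}$ by harmonic replacement in the subdomain of update $k$. The functions $U_k\in H_0^1(\Omega)$ are continuous and superharmonic, and $U_k\le U_{k-1}$.

The iterate produced by update $k$ is at least $U_k$ on its subdomain. Indeed, by induction every iterate that it reads, however old, is at least $U_{k-1}$, and the maximum principle applies. Hence $U_m\le1/2$ in $\Omega$.

Put $d_k=U_{k-1}-U_k$. This function is supported in one subdomain and is orthogonal to $U_k$ in the Dirichlet inner product. Therefore $\sum_k\|\nabla d_k\|_{L^2}^2\le\|\nabla\eta_0\|_{L^2}^2\le C$. The Poincaré and Cauchy–Schwarz inequalities give

$$\frac{\ell^2}{8}\le\int_\Omega(U_0-U_m)=\sum_{k=1}^m\int_\Omega d_k\le C\sum_{k=1}^m\|\nabla d_k\|_{L^2}\le C\sqrt m .$$

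Thus $m\ge cp^4$. $\square$

## 8. Conclusion

We have compared the total number of local solves needed for a fixed error reduction on $p\times p$ subdomains with fixed overlap. The classical Schwarz method needs $\Omega(p^4)$ under every schedule, and the synchronous optimized method needs $\Omega(p^3)$ for every parameter. For a fixed parameter outside a countable set and satisfying (2.4), the asynchronous optimized method needs only $O(p^2\log^4p)$ under a suitable schedule. For these parameters, any lower bound that exceeds $p^2$ by a power of $p$ must therefore restrict the delays beyond the standard model.

We make no claim about the delays that arise spontaneously on a parallel computer. We also do not know whether a similar gain is possible when messages must be read in the order in which they were sent.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* By superposition, it suffices to consider a datum $\sum_kg_k\phi_k$ on the side $x=0$, so that $v=\sum_kg_k\psi_k(x)\phi_k(y)$. The explicit formulas give $ck\le z_k\le Ck$ and

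$$|\phi_k|+k^{-1}|\phi_k'|\le C,\qquad k|\psi_k(x)|+|\psi_k'(x)|\le Ce^{-z_kx}.$$

The Cauchy–Schwarz inequality bounds $\|v\|_\infty$. On vertical segments, use orthonormality and the inequality $\|\sum_ka_k\phi_k'\|^2\le\sum_kz_k^2a_k^2$. On horizontal segments, Hilbert's inequality gives

$$\int|\nabla v|^2\,dx\le C\sum_{k,m}\frac{|g_k||g_m|}{k+m}\le C\sum_kg_k^2.$$

Integration gives the $H^1$ bound. Traces on the boundary are the $L^2$-limits of those of the partial sums. This proves part 1.

Reversal and straight blocks are diagonal with entries tending to zero, so they are compact. For a turn, $(1-\chi)S_{e'e}$ evaluates $v$ and $\nabla v$ on a segment compactly contained in $\Omega_i$. The operator $S_{e'e}\chi$ evaluates them on a segment that meets $\partial\Omega_i$ only away from the corners and from the support of the datum. In both cases, local elliptic regularity bounds the result in $C^1$ on that segment, which gives compactness. Inserting $\chi+(1-\chi)$ between two consecutive blocks shows that their product is compact.

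The inequalities in part 3 follow from the formulas and from $\sinh(zh)+\sinh(z\delta)<\sinh z$. The limits are immediate. For the monotonicity, write

$$z^{-1}(\alpha^2+z^2)\sinh(zx)+2\alpha\cosh(zx)=\sum_{n\ge0}a_n(x)z^{2n}.$$

Each $a_n$ is a positive combination of $x^{2n-1}$, $x^{2n}$, and $x^{2n+1}$, the first being absent for $n=0$. Hence $a_n(\delta)/a_n(1)$ lies in $(\delta^{2n+1},\delta^{2n-1})$ and decreases strictly with $n$. Now $\theta(z)$ is the mean of these ratios with weights $a_n(1)z^{2n}$. Thus $z\theta'(z)$ is their covariance with $2n$, which is negative. $\square$

*Proof of Lemma 3.2.* Each $z_k$ is an analytic, strictly increasing function of $\alpha$ that tends to $k\pi$ as $\alpha\to\infty$. In (3.1), $\phi_k$ is a multiple of $\sin(z_ky+\omega)$, with $\omega=\arctan(z_k/\alpha)$. Hence $c_k$ is a nonzero multiple of $\sin(z_k\delta+2\omega)$. By the equation for $z_k$, this equals $\pm\sin(z_k(1-\delta))$ or $\pm\sin(z_k(2-\delta))$, so it vanishes for only finitely many $\alpha$. Also $\tilde\phi_m(0)\ne0$, because $\tilde\phi_m$ satisfies a Robin condition at $0$.

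The $k$th eigenvalue of $Q_e$ is analytic in $\alpha$ and tends to $\sinh^2(k\pi h)/\sinh^2(k\pi)$ as $\alpha\to\infty$. These limits are positive and distinct. Therefore each eigenvalue, and each sum or difference of two different ones, has only countably many zeros. There are finitely many types of edges, so part 1 follows.

The operator $Q_e$ is compact and self-adjoint with simple eigenvalues. A closed invariant subspace therefore contains every mode on which one of its vectors has a nonzero coefficient. Together with part 1, this gives part 2.

For part 3, follow the closed span along the path. On the first edge, it contains a mode. Reversals and straight steps map the modes to nonzero multiples of the modes of the next edge. After a turn, the span is the whole space by part 2, and it remains so afterward. Finally, if $x$ is orthogonal to every $S_w^*y$, then $y$ is orthogonal to every $S_wx$, which forces $x=0$. $\square$

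## Appendix B. Proof of Lemma 4.1

On the infinite array there are four blocks: the reversal $R$, the straight step $P$, and the turns $T_+$ and $T_-$. A path from a given edge is a word in these letters.

Let $(Jx)(y)=x(1-y)$ and $D=\operatorname{diag}(\rho(z_k))$. Then $P=\operatorname{diag}(\theta(z_k))$. Also $R=JD$, because the rotation that reverses an edge reverses the parametrization of its side. Mirror symmetry gives $T_-=JT_+J$. Every mode is even or odd under $J$, and $\phi_1$ is even. In particular, conjugation by $J$ permutes the four letters.

*Proof of part 1.* By (4.1), if two words with nonzero gains are joined by sufficiently many round trips, the signs of their gains multiply. The gain of $P$ is positive, and $T_+$ and $T_-$ have the same nonzero gain.

There is a word $w_-$ with negative gain and an even number of turns. If $\phi$ is even, take $R$, whose gain is $\rho_*$. If $\phi$ is odd, then $\langle\phi_1,T_-\phi\rangle=-\langle\phi_1,T_+\phi\rangle$. By Lemma 3.1, $\theta(z_1)^{-n}P^n$ tends to the projection onto $\phi_1$. Hence $T_+P^nT_+$ and $T_+P^nT_-$ have nonzero gains of opposite signs for large $n$, and we take the negative one.

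Given $e$ and $e'$, choose a path without reversals from $e$ to $e'$. Choose a second path that first follows $w_-$ from $e$ and then continues to $e'$ without reversals. Since $w_-$ ends on an edge parallel to $e$, the two portions without reversals have the same number of turns modulo two. After enough round trips are inserted, the two paths have gains of opposite signs.

*Proof of part 2.* Let $b_n=\sum_{|w|=n}\|S_w\|$.

*Step 1: the sequence $b_n$ is unbounded.* Suppose that it is bounded. With a Banach limit, define the continuous seminorm

$$|x|_*=\operatorname*{LIM}_{n\to\infty}\sum_{|w|=n}\|S_wx\|.$$

It satisfies $\sum_{|w|=n}|S_wx|_*=|x|_*$ for every $n$. Updates reproduce constants, so $\sum_{|w|=n}S_w\mathbf 1=\mathbf 1$, and hence $|\mathbf 1|_*\ge1$. The kernel of the seminorm is a proper closed subspace invariant under all four letters. By Lemma 3.2, it is zero.

By the Hahn–Banach theorem, there is a linear functional $L$ with $|L(x)|\le|x|_*$ and $L(\mathbf 1)=|\mathbf 1|_*$. Then

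$$|\mathbf 1|_*=\sum_{|w|=n}L(S_w\mathbf 1)\le\sum_{|w|=n}|S_w\mathbf 1|_*=|\mathbf 1|_*,$$

so $L(S_w\mathbf 1)=|S_w\mathbf 1|_*$ for every word $w$.

By Lemma 3.2, there is $w$ with $t=\langle\phi,S_w\mathbf 1\rangle\ne0$. Put $x_n=|\rho_*|^{-n}D^nS_w\mathbf 1$. Since $D=JR$, $J\mathbf 1=\mathbf 1$, and $J$ permutes the letters, each $x_n$ is a positive multiple of some $S_{w'}\mathbf 1$. Hence $L(x_n)=|x_n|_*$. But $\rho_*<0$, so $x_{2n}\to t\phi$ and $x_{2n+1}\to-t\phi$. It follows that $|\phi|_*=0$, a contradiction.

*Step 2: nearly rank-one words with large total gain.* Words of length two are compact. We can therefore choose $M$ so that the projection $\Pi$ onto the first $M$ modes satisfies

$$\sum_{|w|=2}\big(\|(I-\Pi)S_w\|+\|S_w(I-\Pi)\|\big)\le\frac1{2b_2}.$$

Splitting off the first two and the last two letters gives $\sum_{|w|=n}\|S_w-\Pi S_w\Pi\|\le b_{n-4}/2$. By Step 1, there is a sequence of $n$ along which $b_n\ge b_{n-4}$ and $b_n\to\infty$. Along a subsequence, for some fixed $k,m\le M$,

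$$\sum_{|w|=n}|\langle\phi_m,S_w\phi_k\rangle|\ge\frac{b_n}{2M^2}.$$

By Lemma 3.2, we can approximate $\phi_k$ and $\phi_m$ within $1/(12M^2)$ by finite combinations of vectors $S_u\phi$ and $S_v^*\phi$, respectively. This changes the sum by at most $b_n/(4M^2)$. Hence there are fixed words $u,v$ such that, along a further subsequence,

$$\sum_{|w|=n}|\langle\phi,S_vS_wS_u\phi\rangle|\ge cb_n,\qquad\sum_{|w|=n}\|S_vS_wS_u\|\le Cb_n .$$

Discard the words $vwu$ whose gain has modulus at most $c/(2C)$ times their norm. The moduli of the remaining gains sum to at least $cb_n/2$.

Call a word *narrow* if its operator is $\mu(\Phi+Y)$, with a weight $\mu\ne0$ and $\|Y\|\le1/10$. By (4.1), adding $j$ round trips at both ends makes all the remaining words narrow, with weights equal to $\rho_*^{4j}$ times their gains. Here $j$ does not depend on $n$. Take $n$ large and keep only one sign. We obtain a finite set of narrow words of equal length whose weights have the same sign and satisfy $\sum|\mu|\ge4$.

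*Step 3: closing the paths.* Consider the cone $\mathcal C=\{x:\|x\|\le2\langle\phi,x\rangle\}$. For $x\in\mathcal C$ and $\|Y\|\le1/10$,

$$\langle\phi,(\Phi+Y)x\rangle\ge0.8\langle\phi,x\rangle,\qquad\|(\Phi+Y)x\|\le1.2\langle\phi,x\rangle .$$

Thus $\Phi+Y$ maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$.

Form all concatenations of $2m$ words from Step 2, starting at a fixed edge. They are distinct paths of equal length, and they end at $O(m^2)$ different edges. For one of these edges, the sum $A$ of the operators of the paths ending there maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$ and satisfies

$$\langle\phi,Ax\rangle\ge cm^{-2}3^{2m}\langle\phi,x\rangle,\qquad x\in\mathcal C.$$

If the final edge is a translate of the initial one, append a fixed narrow word $Q^jT_+Q^j$ to all these paths. The two properties then hold for $A$ or for $-A$, with a different $c$. In either case, the motion taking the initial edge to the final edge is now a rotation of order two or four. Therefore $\mathcal A=A^4$ is a sum over closed paths. It is compact, it maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$, and for large $m$ it at least doubles $\langle\phi,x\rangle$ on $\mathcal C$.

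We use the following form of the Kreĭn–Rutman theorem [15]. Suppose that a compact operator maps the nonzero points of a closed pointed convex cone into its interior. Then its spectral radius $\lambda$ is an algebraically simple eigenvalue, and all other eigenvalues have smaller modulus. The eigenvector $v$ lies in the interior of the cone, and the adjoint eigenvector $v^*$ is strictly positive on the nonzero points of the cone.

In our case $\lambda\ge2$. With the normalization $\langle v^*,v\rangle=1$, the powers $\lambda^{-m}\mathcal A^m$ converge geometrically to $\mathcal A_\infty=v\langle v^*,\cdot\rangle$. Finally, $\kappa=\langle\phi,v\rangle\langle v^*,\phi\rangle>0$. $\square$

## Appendix C. Proof of Lemma 5.2

Call an operator *local* if its blocks between locations at distance $d$ have norm at most $Ce^{-cd}$. For maps into $L^2(\Omega)$, the blocks are defined by restriction to the subdomains. Products of local operators are local. If $A$ connects only locations at bounded distance and $\|A\|\le1-c$, then $(I-A)^{-1}$ is local by the Neumann series.

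Let $G$ be the solution operator of the Poisson problem on $\Omega$ with zero boundary values. Since $\Omega$ is a square, $\|Gf\|_{H^2}\le Cp^2\|f\|_{L^2}$. Write $\mathcal BU=(B_eU)_e$. We first prove that

$$(I-S)^{-1}=A_0+\mathcal BGA_1,\qquad\text{with }A_0,A_1\text{ local}.\tag{C.1}$$

Let $b=(I-S)g$, and let $u_i$ be the local solution with data $g$. Then $b_e=B_e(u_i-u_j)$ for $e=(j,i)$.

Fix $s$, let $O=I_s\cap I_{s+1}$, and consider $v_r=u_{(s,r)}-u_{(s+1,r)}$ on $O\times I_r$. Its Robin data on the vertical sides are components of $b$, up to sign. On a horizontal side in $\partial\Omega$, it vanishes. On any other horizontal side, $(\partial_\nu+\alpha)(v_r-v_{r\pm1})$ is a difference of two components of $b$, restricted to $O$. Let $d$ collect the Robin data of the $v_r$ on the horizontal sides. By superposition and Lemma 3.1,

$$d=S'd+A'b,$$

where $A'$ is bounded and connects only locations at bounded distance. Here $S'$ is the Schwarz operator of the chain of rectangles $O\times I_r$, with homogeneous Robin conditions on the vertical sides.

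This chain is a one-way decomposition, as in [6], and $S'$ decouples in the Robin modes of $O$. For a mode of frequency $z$, each rectangle maps its incoming data to its outgoing data by a symmetric $2\times2$ matrix with entries $\rho(z)$ and $\theta(z)$. At the two ends of the chain, it does so by the scalar $\rho_D(z)$. By Lemma 3.1, $\|S'\|\le1-c$ in the Hilbert sum norm. Hence all Robin data of the $v_r$ depend locally on $b$. The same holds for differences of vertical neighbors.

For any two intersecting subdomains, $u_j-u_i$ on $\Omega_i\cap\Omega_j$ is a sum of boundedly many such differences. It therefore depends locally on $b$ in all the norms of Lemma 3.1.

Let $\{\zeta_j\}$ be a smooth partition of unity on $\overline\Omega$ with uniformly bounded first and second derivatives, such that $\zeta_j$ vanishes outside $\overline\Omega_j$ and near its artificial sides. Then $U=\sum_j\zeta_ju_j\in H_0^1(\Omega)$, and on $\Omega_i$,

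$$U-u_i=\sum_j\zeta_j(u_j-u_i),\qquad
\Delta U=\sum_j\big(2\nabla\zeta_j\cdot\nabla(u_j-u_i)+(u_j-u_i)\Delta\zeta_j\big).$$

Thus $-\Delta U=A_1b$ and $g-\mathcal BU=A_0b$, with $A_0$ and $A_1$ local. In particular, $b=0$ implies $g=0$. Since $S^2$ is compact, $I-S$ is invertible by the Fredholm alternative, and (C.1) follows.

By (5.1), $I-\tilde F$ is invertible, and

$$Z=A_2+W\mathcal BGA_3,\qquad\text{with }A_2,A_3\text{ local}.$$

This bounds the entries of $Z$ by $p^C$.

Now consider a column of $Z_{\mathcal I\mathcal I'}$. Drop the term $A_2$. Truncate the corresponding column of $A_3$, which is a function on $\Omega$, to the disc of radius $nh$ about the center of its subdomain. These changes alter the entries by at most $p^Ce^{-cn}$, which is below $1/(2\Gamma)$ if $C_1$ is large.

Apply $G$ to the truncated function, and extend the result to the plane by odd reflections. The extension is bounded by $p^C$. A reflected image of a point of $\Omega$ is no closer to any point of $\Omega$ than the original point is. Hence the extension is harmonic in the disc of radius $3nh$ about the center $x_0$ of the region covered by $\mathcal I$.

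For large $C_1$, the rows in $\mathcal I$ involve only its values and gradients within distance $nh$ of $x_0$. There, its Taylor polynomial of degree $k$ at $x_0$ approximates it in $C^1$ within $p^C2^{-k}$. With $k=O(\log\Gamma)$, the resulting error in the entries is at most $1/(2\Gamma)$. The harmonic polynomials of degree at most $k$ form a space of dimension $2k+1$, which is the same for all columns. This proves the bound on the rank. $\square$

## REFERENCES

[1] M. BEBENDORF AND W. HACKBUSCH, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math., 95 (2003), pp. 1–28.

[2] D. P. BERTSEKAS AND J. N. TSITSIKLIS, *Convergence rate and termination of asynchronous iterative algorithms*, in Proceedings of the 1989 International Conference on Supercomputing, Crete, 1989.

[3] F. CHAOUQUI, G. CIARAMELLA, M. J. GANDER, AND T. VANZAN, *On the scalability of classical one-level domain-decomposition methods*, Vietnam J. Math., 46 (2018), pp. 1053–1088.

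[4] D. CHAZAN AND W. MIRANKER, *Chaotic relaxation*, Linear Algebra Appl., 2 (1969), pp. 199–222.

[5] O. DUBOIS, M. J. GANDER, S. LOISEL, A. ST-CYR, AND D. B. SZYLD, *The optimized Schwarz method with a coarse grid correction*, SIAM J. Sci. Comput., 34 (2012), pp. A421–A458.

[6] M. EL HADDAD, J. C. GARAY, F. MAGOULÈS, AND D. B. SZYLD, *Synchronous and asynchronous optimized Schwarz methods for one-way subdivision of bounded domains*, Numer. Linear Algebra Appl., 27 (2020), Art. e2279.

[7] A. FROMMER AND D. B. SZYLD, *On asynchronous iterations*, J. Comput. Appl. Math., 123 (2000), pp. 201–216.

[8] M. J. GANDER, *Optimized Schwarz methods*, SIAM J. Numer. Anal., 44 (2006), pp. 699–731.

[9] M. J. GANDER AND H. ZHANG, *Schwarz methods by domain truncation*, Acta Numer., 31 (2022), pp. 1–134.

[10] J. C. GARAY, F. MAGOULÈS, AND D. B. SZYLD, *Synchronous and asynchronous optimized Schwarz methods for Poisson's equation in rectangular domains*, Electron. Trans. Numer. Anal., 55 (2022), pp. 744–791.

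[11] C. GLUSA, E. G. BOMAN, E. CHOW, S. RAJAMANICKAM, AND D. B. SZYLD, *Scalable asynchronous domain decomposition solvers*, SIAM J. Sci. Comput., 42 (2020), pp. C384–C409.

[12] L. GREENGARD AND V. ROKHLIN, *A fast algorithm for particle simulations*, J. Comput. Phys., 73 (1987), pp. 325–348.

[13] W. HACKBUSCH, *A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I: Introduction to $\mathcal H$-matrices*, Computing, 62 (1999), pp. 89–108.

[14] R. HANNAH AND W. YIN, *More iterations per second, same quality – why asynchronous algorithms may drastically outperform traditional ones*, Preprint, arXiv:1708.05136, 2017.

[15] M. G. KREĬN AND M. A. RUTMAN, *Linear operators leaving invariant a cone in a Banach space*, Amer. Math. Soc. Translation, 26 (1950).

[16] P.-L. LIONS, *On the Schwarz alternating method. I*, in First International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, Philadelphia, 1988, pp. 1–42.

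[17] F. MAGOULÈS, D. B. SZYLD, AND C. VENET, *Asynchronous optimized Schwarz methods with and without overlap*, Numer. Math., 137 (2017), pp. 199–227.

[18] V. YU. PROTASOV, *The generalized joint spectral radius. A geometric approach*, Izv. Math., 61 (1997), pp. 995–1030.

[19] J. WOLFSON-POU AND E. CHOW, *Modeling the asynchronous Jacobi method without communication delays*, J. Parallel Distrib. Comput., 128 (2019), pp. 84–98.
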